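\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\SW}{\mathcal{S}_W}
\newcommand{\one}{\boldsymbol{1}}

\title{A sufficient maximum principle for self-exciting processes under a sharp tail condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove a sufficient stochastic maximum principle for Lipschitz SDEs driven by a Brownian motion and a self-exciting marked point process whose intensity grows at most linearly in the past jumps. The principle holds on every finite horizon, although the state may have infinite mean, and no stochastic integral is assumed to be a martingale. The marks need not be known in advance, and the control and the state may multiply the intensity by a bounded factor. We assume concavity of the terminal reward and of the maximized Hamiltonian, a weighted integrability condition on the controls and adjoint processes, and an explicit tail condition on the marks. For SDE-driven self-exciting processes with i.i.d.\ non-negative integrable marks, we show that the tail condition is also necessary. For tails $\exp(-y/(\log y)^\alpha)$, the principle holds if and only if $\alpha\le 1$. For $\alpha>1$, and for lognormal marks, it fails on every horizon in a linear-quadratic problem with bounded controls and bounded adjoint processes. We end with an application to prevention.
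\end{abstract}

\section{Introduction}

This paper determines when the sufficient stochastic maximum principle is valid for systems with self-exciting jumps. The answer depends on the tail of the jump sizes, and not on the time horizon.

Self-exciting point processes go back to Hawkes \cite{Hawkes}. In the version of Eyjolfsson and Tj{\o}stheim \cite{ET}, the intensity solves an SDE driven by the jump process itself, so that large jumps excite more than small ones. Our framework contains this model when its mark distributions have a common integrable bound. It also contains marked Hawkes processes with integrable i.i.d.\ marks, a bounded kernel and a Lipschitz rate function.

The closest work is that of Eyjolfsson and Dahl \cite{ED}. Their Theorem 2 is a sufficient maximum principle for a scalar SDE with a self-exciting driver. There, the intensity is uncontrolled and the Hamiltonian is jointly concave. The proof takes each jump size to be known at the preceding jump time, and it treats the stochastic integrals in the duality computation as martingales. For Poisson jumps, this last step is justified by square integrability conditions, see Framstad, {\O}ksendal and Sulem \cite{FOS}. Under self-excitation it is a real obstacle. Li, Wang and Xi \cite[Example 3.2]{LWX} observe that a linear SDE can have infinite moments even when the marks are bounded.

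Other approaches also impose integrability or boundedness. The BSDE method of Confortola and Fuhrman \cite{CF} and Confortola \cite{Confortola} for controlled point processes uses exponential moments of the compensator. Dynamic programming for Hawkes jump diffusions is developed by Bensoussan and Chevalier-Roignant \cite{BC} and, for bounded costs, in \cite{LWX}. Recent maximum principles by Ma, Meng and Tang \cite{MMT} and Xiong and Yang \cite{XY} give necessary conditions, for Poisson noise and for bounded controlled intensities respectively.

We replace the martingale hypothesis by a condition on the marks alone. Let $Y$ dominate the marks in distribution and let $Q(k)$ be its upper $e^{-k}$-quantile. The condition is that $Y$ has all moments and that
\[
\sum_{n\ge1}\frac{1}{nR(n)}=\infty,\qquad\text{where } R(n)=1\vee\max_{1\le k\le n}\frac{Q(k)}{k}.
\]
Under this condition, Theorem \ref{thm: main} gives the maximum principle on every horizon and in any dimension. It allows unpredictable marks and a controlled intensity, and it uses Arrow's weaker form of concavity. The adjoint process is required to lie in a weighted $L^r$-space, where any $r>1$ will do for bounded controls and any $r>2$ for square integrable ones. As in \cite{ED}, its existence is a hypothesis. Theorem \ref{thm: sharp} is the converse, for the model of \cite{ET} with i.i.d.\ non-negative integrable marks: the principle is false for \emph{every} mark distribution which violates the condition. We know of no earlier result that ties the validity of the maximum principle to the tail of the marks.

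Section \ref{sec: framework} describes the driving process and the tail condition, and Section \ref{sec: problem} sets up the control problem. In Section \ref{sec: sufficient} we state the maximum principle, prove two lemmas on local martingales, and deduce the principle from them. The necessity of the tail condition is shown in Section \ref{sec: necessary}. Section \ref{sec: application} treats a prevention problem.

\section{The framework: Marked self-exciting processes}
\label{sec: framework}

Fix $T\in(0,\infty)$ and a filtered probability space $(\Omega,\F,\{\F_t\}_{t\le T},P)$ which satisfies the usual conditions, with $\F_0$ trivial. It carries a multidimensional $\F_t$-Brownian motion $B$ and an adapted marked point process $(T_i,Y_i)_{i\ge1}$ with $0<T_1<T_2<\cdots$ and real marks. We write $N(dt,dy)$ for its counting measure and $N_t$ for the number of jumps up to time $t$. The compensator of $N$ is $\lambda_t\nu_t(dy)dt$, where $\lambda$ is predictable and $\nu_t$ is a predictable probability kernel. The compensated measure is $\tilde N$. Put
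\[
U_t:=\sum_{i=1}^{N_t}Y_i,\qquad S_t:=1+\sum_{i=1}^{N_t}(1+|Y_i|),\qquad \Pi_t:=\prod_{i=1}^{N_t}(1+|Y_i|).
\]
The following is assumed throughout the paper.

\begin{assumption}\label{ass: driver}
There are a constant $K\ge1$ and a random variable $Y\ge0$ with $E[Y]<\infty$ such that, for all $t\le T$ and $x\ge0$,
\[
\lambda_t\le KS_{t-},\qquad \nu_t(\{y:|y|>x\})\le P(Y>x).
\]
\end{assumption}

The compensator of $S$ has density at most $KE[1+Y]S_{t-}$. Stopping at $T_n$ and using Gronwall's inequality, we see that there is no explosion and that
\begin{equation}\label{eq: gronwall}
E[S_u\mid\F_t]\le e^{KE[1+Y]T}S_t,\qquad t\le u\le T.
\end{equation}

The SDE-driven process of \cite{ET,ED} has $\lambda_t=\ell_{t-}$, where
\begin{equation}\label{eq: intensity}
d\ell_t=\mu(\ell_t)dt+\beta\,dU_t,\qquad \ell_0=\lambda_0>0,
\end{equation}
and $\mu$ is Lipschitz. It satisfies the bound on $\lambda$, again by Gronwall's inequality. No stability condition is needed.

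\begin{example}[Explosion of the mean, cf.\ \cite{LWX}]\label{ex: yule}
Take $\mu=0$, $\lambda_0=\beta=1$ and $Y_i=1$. Then $\lambda_t=1+N_{t-}$ and $P(N_t=i)=e^{-t}(1-e^{-t})^i$. The solution of $dX_t=X_{t-}dU_t$, $X_0=1$, is $2^{N_t}$, and $E[X_t]=\infty$ for $t\ge\log2$. Thus the square integrability of the state asserted in \cite[Theorem 1]{ED} does not follow from Lipschitz conditions.
\end{example}

We therefore measure the size of a process against a random weight. Let
\[
W_t:=N_t+\log\Pi_t+\int_0^t\lambda_s\,ds,
\]
and note that $S_t\le(1+N_t)\Pi_t\le e^{W_t}$.

\begin{defin}[The weighted spaces]
For $1\le r\le\infty$, $\SW^r$ is the set of c\`adl\`ag adapted processes $Z$ for which there are $c\ge0$ and $\xi\in L^r(P)$ with $|Z_t|\le\xi e^{cW_t}$ for all $t\le T$, a.s.
\end{defin}

The choice $c=0$ gives the usual condition $\sup_t|Z_t|\in L^r$. The process of Example \ref{ex: yule} belongs to $\SW^\infty$.

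\begin{defin}[The tail condition]
For integers $k,n\ge1$ let
\[
Q(k):=\inf\{y\ge0:P(Y>y)\le e^{-k}\},\qquad R(n):=1\vee\max_{1\le k\le n}\frac{Q(k)}k.
\]
We say that $Y$ satisfies condition \eqref{eq: Q} if
\begin{equation}\label{eq: Q}\tag{Q}
E[Y^n]<\infty\ \text{ for all } n\qquad\text{and}\qquad\sum_{n\ge1}\frac1{nR(n)}=\infty.
\end{equation}
\end{defin}

Since $R$ is non-decreasing, the series diverges if and only if $\sum_j1/R(2^j)=\infty$.

\begin{example}\label{ex: tails}
If $E[e^{\varepsilon Y}]<\infty$ for some $\varepsilon>0$, then $R$ is bounded and \eqref{eq: Q} holds. If $P(Y>y)=\exp(-y/(\log y)^\alpha)$ for large $y$, with $\alpha>0$, then $R(n)$ is of order $(\log n)^\alpha$, and \eqref{eq: Q} holds exactly when $\alpha\le1$. For Weibull laws with shape parameter below one, and for lognormal and Pareto laws, $R$ grows at least like a power of $n$, so the series converges.
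\end{example}

\section{The control problem}
\label{sec: problem}

Let $\mathcal V$ be a Borel subset of a Euclidean space, let $\mathcal O\subset\R^d$ be open and convex, and let $x_0\in\mathcal O$. The state equation is
\begin{equation}\label{eq: state}
dX_t=b(t,X_{t-},\pi_t)dt+\sigma(t,X_{t-},\pi_t)dB_t+\int\gamma(t,X_{t-},\pi_t,y)N(dt,dy),
\end{equation}
with $X_0=x_0$. We are also given a running reward $h(t,x,\pi)$ and a terminal reward $g(x)$, both defined for $x\in\mathcal O$, and an intensity multiplier $\rho(t,x,\pi,y)\ge0$. All of these may be random. The functions $b,\sigma,\gamma,h,\rho$ are measurable for the product of the predictable and Borel $\sigma$-algebras, and $g(x)$ is $\F_T$-measurable. Let $Y_0$ be a constant, so that $Y_{N_{t-}}$ is the last mark seen before time $t$.

\begin{assumption}\label{ass: coefficients}
\begin{enumerate}
\item There is a constant $L$ such that, when $\varphi$ is any of the functions $b/(1+\lambda_t)$, $\sigma$ and $\gamma/(1+|y|+|Y_{N_{t-}}|)$,
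\[
|\varphi(x,\pi)-\varphi(x',\pi)|\le L|x-x'|,\qquad|\varphi(x,\pi)|\le L(1+|x|+|\pi|),
\]
uniformly in the other variables.
\item The function $g$ is differentiable, and $\rho$ is bounded in $y$ when the other variables are fixed.
\end{enumerate}
\end{assumption}

Fix $m\in[2,\infty)$. We consider predictable $\mathcal V$-valued controls such that
\begin{equation}\label{eq: control}
E\Big[\int_0^T\big(e^{-cW_t}|\pi_t|\big)^mdt\Big]<\infty\quad\text{for some }c\ge0.
\end{equation}
For $m=2$ this includes all square integrable controls.

\begin{theorem}[The state process]\label{thm: state}
Under Assumptions \ref{ass: driver} and \ref{ass: coefficients} and condition \eqref{eq: control}, equation \eqref{eq: state} has a unique c\`adl\`ag adapted solution $X$, and $X\in\SW^m$.
\end{theorem}

\begin{proof}
The process $\lambda$ is locally bounded, $\int_0^T|\pi_t|^2dt<\infty$ a.s., and $N_T<\infty$ a.s. Existence and uniqueness follow by solving a Lipschitz It\^o equation between consecutive jumps.

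Let $f(x):=(1+|x|^2)^{m/2}$. There is a constant $C$ such that the It\^o drift of $f(X_t)$ between jumps is at most $C(1+\lambda_t)(f(X_t)+|\pi_t|^m)$, and
\[
f(X_{T_i})\le C(1+|Y_i|)^m(1+|Y_{i-1}|)^m\big(f(X_{T_i-})+|\pi_{T_i}|^m\big).
\]
Put $G_t:=e^{-c(t+W_t)}\prod_{i=1}^{N_t}(1+|Y_{i-1}|)^{-c}$ with $c\ge C\vee m$. The jump of $Gf(X)$ at $T_i$ is then at most $G_{T_i-}|\pi_{T_i}|^m$, and It\^o's formula gives
\[
G_tf(X_t)\le f(x_0)+A_t+M_t,\qquad A_t:=\int_0^tG_{s-}|\pi_s|^m\big(C(1+\lambda_s)ds+dN_s\big).
\]
Here $M$ is a continuous local martingale with
\[
d\langle M\rangle_t\le C'G_t^2f(X_t)\big(f(X_t)+|\pi_t|^m\big)dt.
\]
Since $1+\lambda_t\le(1+K)e^{W_t}$, condition \eqref{eq: control} gives $E[A_T]<\infty$ for large $c$. By localization and Fatou's lemma, $E[G_tf(X_t)]\le f(x_0)+E[A_T]$. Let $\tau$ be the minimum of $T$ and the first time that $|M|=n$. The Burkholder--Davis--Gundy and Young inequalities give
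\[
E\big[\sup_{t\le\tau}|M_t|\big]\le\tfrac12E\big[\sup_{t\le\tau}G_tf(X_t)\big]+C''E\Big[\int_0^TG_t\big(f(X_t)+|\pi_t|^m\big)dt\Big].
\]
Both terms on the right are finite. Absorbing the first and letting $n\to\infty$, we get $E[\sup_tG_tf(X_t)]<\infty$. As $G_t\ge(1+|Y_0|)^{-c}e^{-cT}e^{-2cW_t}$, this shows $X\in\SW^m$.
\end{proof}

We abbreviate $b_t:=b(t,X_{t-},\pi_t)$, and define $\sigma_t,h_t,\gamma_t(y),\rho_t(y)$ in the same way. The control acts on the intensity by a change of measure, as in Br\'emaud \cite{Bremaud}. If $\rho_t(y)$ is bounded by a constant, let
\[
D_t:=\prod_{i=1}^{N_t}\rho_{T_i}(Y_i)\,\exp\Big(\int_0^t\!\!\int(1-\rho_s(y))\nu_s(dy)\lambda_sds\Big).
\]
Then $dD_t=D_{t-}\int(\rho_t(y)-1)\tilde N(dt,dy)$ and $D\in\SW^\infty$. Under \eqref{eq: Q}, Lemma \ref{lem: super} below shows that $D$ is a martingale. Under the probability $D_T\cdot P$, the compensator of $N$ is then $\rho_t(y)\lambda_t\nu_t(dy)dt$. An uncontrolled driver corresponds to $\rho\equiv1$ and $D\equiv1$.

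A control satisfying \eqref{eq: control} is \emph{admissible} if $X$ takes values in $\mathcal O$, $\rho_t(y)$ is bounded by a constant (which may depend on the control), and $E[D_T(\int_0^T|h_t|dt+|g(X_T)|)]<\infty$. Let $\mathcal A$ be the set of admissible controls. The problem is
\begin{equation}\label{eq: problem}
\max_{\pi\in\mathcal A}\ J(\pi),\qquad J(\pi):=E\Big[D_T\Big(\int_0^Th_t\,dt+g(X_T)\Big)\Big].
\end{equation}

Fix $\hat\pi\in\mathcal A$, and mark its state and coefficients with a hat. We use a vector adjoint triple $(p,q,w)$ for the state and a scalar triple $(v,z,\kappa)$ for the density. Such pairs of adjoints also appear in \cite{XY} and the work cited there. Define
\[
\Psi_t(x,\pi,y):=\kappa_t(y)+w_t(y)\cdot(x-\hat X_{t-})+(p_{t-}+w_t(y))\cdot\big(\gamma(t,x,\pi,y)-\hat\gamma_t(y)\big)
\]
and the Hamiltonian
\begin{equation}\label{eq: Hamiltonian}
\begin{split}
\HH_t(x,\pi):={}&h(t,x,\pi)+b(t,x,\pi)\cdot p_{t-}+\operatorname{tr}\big(\sigma(t,x,\pi)^\top q_t\big)\\
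&+\lambda_t\int\rho(t,x,\pi,y)\Psi_t(x,\pi,y)\nu_t(dy).
\end{split}
\end{equation}
Write $\nabla\hat\HH_t$ for the gradient of $x\mapsto\HH_t(x,\hat\pi_t)$ at $x=\hat X_{t-}$. The adjoint BSDEs are
\begin{align}
dp_t&=-\nabla\hat\HH_t\,dt+q_tdB_t+\int w_t(y)N(dt,dy),\label{eq: p}\\
dv_t&=-\Big(\hat h_t+\lambda_t\int\hat\rho_t(y)\kappa_t(y)\nu_t(dy)\Big)dt+z_tdB_t+\int\kappa_t(y)N(dt,dy),\label{eq: v}
\end{align}
with $p_T=\nabla g(\hat X_T)$ and $v_T=g(\hat X_T)$.

In a solution, $p,v$ are c\`adl\`ag and adapted, and $q,w,z,\kappa$ are predictable. We require that $\nabla\hat\HH_t$ exists $dt\times P$-a.e.\ and that, almost surely,
\begin{equation}\label{eq: pathwise}
\int_0^T\Big\{|\nabla\hat\HH_t|+|q_t|^2+|z_t|^2+\Big(\int\big(|\kappa_t(y)|+(1+|y|)|w_t(y)|\big)\nu_t(dy)\Big)^2\Big\}dt<\infty.
\end{equation}
No moments of $q,w,z,\kappa$ are assumed. If $\rho\equiv1$, then $\kappa$ only adds a term free of $(x,\pi)$ to $\HH$. In that case we set $\kappa=z=0$ and drop \eqref{eq: v}.

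\begin{remark}\label{rem: ED}
To obtain the setting of \cite{ED}, take $d=1$ and $\rho\equiv1$, and let the mark revealed at one jump be the size of the next. With $\bar Y_t:=Y_{N_{t-}}$, replace $\gamma(t,x,\pi,y)$ by $\bar Y_t\gamma(t,x,\pi)$ and $w_t(y)$ by $\bar Y_tw_t$. Up to a term free of $(x,\pi)$, the last term of \eqref{eq: Hamiltonian} becomes $\lambda_t(\bar Y_t\gamma p_{t-}+\bar Y_t^2\gamma w_t+\bar Y_txw_t)$, as in that paper.
\end{remark}

\section{A sufficient maximum principle on every horizon}
\label{sec: sufficient}

We state the main result first. Its proof, in Section \ref{sec: proof}, rests on the lemmas of Section \ref{sec: lemmas}.

\begin{theorem}[The sufficient maximum principle]\label{thm: main}
Let Assumptions \ref{ass: driver} and \ref{ass: coefficients} and condition \eqref{eq: Q} hold. Let $\hat\pi\in\mathcal A$, and suppose that the adjoint equations have a solution with
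\[
p\in\SW^r\quad\text{for some $r$ with}\quad\frac1r+\frac1m<1,
\]
and, unless $\rho\equiv1$, with $v\in\SW^{r_0}$ for some $r_0>1$. Assume that $g$ is concave a.s.\ and that, $dt\times P$-a.e.,
\begin{enumerate}
\item $\HH^*_t(x):=\sup_{\pi\in\mathcal V}\HH_t(x,\pi)$ is finite and concave on $\mathcal O$, and
\item $\HH_t(\hat X_{t-},\hat\pi_t)=\HH_t^*(\hat X_{t-})$.
\end{enumerate}
Then $\hat\pi$ is optimal for problem \eqref{eq: problem}.
\end{theorem}

Condition 1 is Arrow's condition, as in \cite{FOS}. Given condition 2, it holds whenever $\mathcal V$ is convex and $\HH_t$ is jointly concave. If $\mathcal V$ is bounded, then $m$ may be taken arbitrarily large, so any $r>1$ is allowed. The borderline case $1/r+1/m=1$ is not covered.

\subsection{Two lemmas on local martingales}
\label{sec: lemmas}

The first lemma is the core of the argument. We advance through short time steps with divergent sum, and double a localization level at each step. This scheme comes from the proofs of the uniqueness theorems for the heat equation of T\"acklind \cite{Tacklind} and Grigor'yan \cite{Grigoryan}. Here, the length of the steps is determined by $R$.

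\begin{lemma}[A uniqueness class]\label{lem: vanish}
Assume \eqref{eq: Q}. Let $Z\ge0$ be a local submartingale with $Z_T=0$ and $Z\in\SW^r$ for some $r>1$. Then $Z\equiv0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a predictable weight.} Suppose $Z_t\le\xi e^{cW_t}$. By the compensation formula, $E[(1+|Y_i|)^n;T_i\le T]\le E[(1+Y)^n]$ for all $i$ and $n$. Hence
\[
\zeta:=1+\sum_{i\ge1}e^{-i}(1+|Y_i|)^c\one_{\{T_i\le T\}}
\]
has all moments. Since $i\le W_{T_i-}+1$, we have $Z_t\le e^{c+1}\xi\zeta e^{(c+1)W_{t-}}$ for all $t$. By H\"older's inequality we may therefore change $c$, $\xi$ and $r$ so that
\begin{equation}\label{eq: predictable}
Z_t\le\xi e^{cW_{t-}},\qquad\xi\in L^r,\quad1<r<\infty.
\end{equation}
Let $r':=r/(r-1)$, and fix a power of two $\theta\ge1+2r'(2c+1)$.

\smallskip
\emph{Step 2: a truncated exponential moment.} For $j\ge1$ put
\[
R_j:=4\theta R(\theta2^{j+1}),\qquad V^j_t:=W_t+\frac{S_t}{R_j},
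\]
and
\[
\varphi_j(y):=2^j\wedge\Big(1+\log(1+|y|)+\frac{1+|y|}{R_j}\Big).
\]
Thus $\varphi_j(Y_i)$ is the jump of the non-decreasing process $V^j$ at $T_i$, truncated at $2^j$. We claim that there is a constant $C_\theta\ge1$ such that
\begin{equation}\label{eq: mgf}
\int e^{\theta\varphi_j(y)}\nu_t(dy)\le C_\theta\qquad\text{for all }j\text{ and }t.
\end{equation}
As $\varphi_j$ is non-decreasing in $|y|$, the integral is at most $E[e^{\theta\varphi_j(Y)}]$. With $n:=\theta2^{j+1}$,
\[
2\theta\varphi_j(Y)\le4\theta+2\theta\log(1+Y)+\Big(n\wedge\frac{Y}{2R(n)}\Big).
\]
Set $Q(0):=-\infty$. For $1\le k\le n$, the event $\{Q(k-1)<Y\le Q(k)\}$ has probability at most $e^{1-k}$, and on it $Y\le kR(n)$. Also $P(Y>Q(n))\le e^{-n}$. Hence
\[
E\Big[\exp\Big(n\wedge\frac Y{2R(n)}\Big)\Big]\le1+\sum_{k\ge1}e^{1-k/2}.
\]
Since $E[(1+Y)^{2\theta}]<\infty$, the Cauchy--Schwarz inequality gives \eqref{eq: mgf}.

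\smallskip
\emph{Step 3: one time step.} Let $\delta_j:=1/(4KC_\theta R_j)$. By \eqref{eq: Q}, $\sum_j\delta_j=\infty$. Fix $t<T$ and $j_0\ge1$, and define $t_{j_0}:=t$ and $t_{j+1}:=(t_j+\delta_j)\wedge T$. For $j\ge j_0$ let
\[
\tau_j:=\inf\{s\le T:V^j_s>2^{j+1}\},\quad G_j:=\{V^j_{t_j}\le2^j\},\quad F_j:=G_j\cap\{\tau_j\le t_{j+1}\},
\]
with $\inf\emptyset=\infty$. For $s\le\tau_j\wedge T$ we have $V^j_{s-}\le2^{j+1}$. So, by \eqref{eq: predictable} and Assumption \ref{ass: driver},
\begin{equation}\label{eq: before}
Z_s\le\xi e^{c2^{j+1}},\qquad\lambda_s\le KR_j2^{j+1}.
\end{equation}
In particular, $Z$ stopped at $\tau_j$ is a true submartingale. On $G_j$ we have $\tau_j>t_j$. Since $V^{j+1}\le V^j$, we also have $\{\tau_j>t_{j+1}\}\subset G_{j+1}$. It follows that
\begin{equation}\label{eq: step}
E[Z_{t_j};G_j]\le E[Z_{t_{j+1}\wedge\tau_j};G_j]\le E[Z_{t_{j+1}};G_{j+1}]+\|\xi\|_r\,e^{c2^{j+1}}P(F_j)^{1/r'}.
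\end{equation}

To bound $P(F_j)$, let $I_j:=(t_j,t_{j+1}\wedge\tau_j]$ and $\Phi_j:=\sum_{T_i\in I_j}\varphi_j(Y_i)$. By \eqref{eq: before},
\begin{equation}\label{eq: compensator}
\int_{I_j}\lambda_sds\le\frac{2^{j-1}}{C_\theta}.
\end{equation}
On $F_j$, the process $V^j$ increases by at least $2^j$ over $I_j$. By \eqref{eq: compensator}, its jumps account for at least $2^{j-1}$ of this. The same lower bound holds after each jump is truncated at $2^j$, so $\Phi_j\ge2^{j-1}$ on $F_j$. The variable
\[
\exp\Big(\theta\Phi_j-\int_{I_j}\int(e^{\theta\varphi_j(y)}-1)\nu_s(dy)\lambda_sds\Big)
\]
is the terminal value of a positive local martingale started at $1$, so its mean is at most $1$. By \eqref{eq: mgf} and \eqref{eq: compensator}, the double integral is at most $2^{j-1}$. Therefore
\[
P(F_j)\le e^{-(\theta-1)2^{j-1}}\le e^{-r'(2c+1)2^j},
\]
and the last term in \eqref{eq: step} is at most $\|\xi\|_re^{-2^j}$.

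\smallskip
\emph{Step 4: summation.} Since $\sum_j\delta_j=\infty$, we have $t_j=T$, and thus $Z_{t_j}=0$, for large $j$. Summing \eqref{eq: step} gives
\[
E\big[Z_t;V^{j_0}_t\le2^{j_0}\big]\le\|\xi\|_r\sum_{j\ge j_0}e^{-2^j}.
\]
As $j_0\to\infty$, the events on the left increase to an event of probability one. Hence $Z_t=0$ a.s.\ for each $t$, and right continuity completes the proof.
\end{proof}

\begin{lemma}[A supermartingale criterion]\label{lem: super}
Assume \eqref{eq: Q}. Let $Z$ be a c\`adl\`ag local supermartingale with $E[Z_T^-]<\infty$. Suppose that $Z\ge Z'-\eta$, where $Z'\in\SW^r$ for some $r>1$ and $\eta$ is a non-negative martingale. Then $Z$ is a supermartingale. In particular, a local martingale in $\SW^r$, $r>1$, with integrable terminal value is a martingale.
\end{lemma}

\begin{proof}
Adding $E[Z_T^-\mid\F_t]$ to $\eta_t$, we may assume that $Z_T+\eta_T\ge0$. Then $(Z+\eta)^-$ is a non-negative local submartingale which vanishes at $T$ and is bounded by $|Z'|$. By Lemma \ref{lem: vanish} it is zero. So $Z+\eta$ is a non-negative local supermartingale, hence a supermartingale by Fatou's lemma, and the same is then true of $Z$. For the last assertion, apply this to $Z$ and $-Z$.
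\end{proof}

The density $D$ of an admissible control is a non-negative local martingale in $\SW^\infty$, and $E[D_T]\le1$. It is therefore a martingale.

\subsection{Proof of the maximum principle}
\label{sec: proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
We begin with Arrow's argument. Fix $(t,\omega)$ such that conditions 1 and 2 hold, $\hat X_{t-}\in\mathcal O$ and $\nabla\hat\HH_t$ exists. The concave function $\HH_t^*$ has a supergradient $a$ at $\hat X_{t-}$. By condition 2, the function $x\mapsto\HH_t(x,\hat\pi_t)-a\cdot x$ is maximal at $\hat X_{t-}$, so $a=\nabla\hat\HH_t$. Hence, for all $x\in\mathcal O$ and $\pi\in\mathcal V$,
\begin{equation}\label{eq: arrow}
\Theta_t(x,\pi):=\HH_t(x,\pi)-\HH_t(\hat X_{t-},\hat\pi_t)-\nabla\hat\HH_t\cdot(x-\hat X_{t-})\le0.
\end{equation}

Let $\pi\in\mathcal A$ have state $X$ and density $D$. We first treat the case where $v$ is part of the solution, and put
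\[
Z_t:=v_t+p_t\cdot(X_t-\hat X_t)+\int_0^th_s\,ds.
\]
At a jump with mark $y$, the process $Z$ jumps by $\Psi_t(y):=\Psi_t(X_{t-},\pi_t,y)$. Integration by parts gives
\[
dZ_t=a_tdt+\zeta_tdB_t+\int\Psi_t(y)N(dt,dy)
\]
for a predictable $\zeta$, where
\begin{align*}
a_t={}&h_t-\hat h_t+(b_t-\hat b_t)\cdot p_{t-}+\operatorname{tr}\big((\sigma_t-\hat\sigma_t)^\top q_t\big)\\
&-\nabla\hat\HH_t\cdot(X_{t-}-\hat X_{t-})-\lambda_t\int\hat\rho_t(y)\kappa_t(y)\nu_t(dy).
\end{align*}
The paths of $\lambda,p,X,\hat X$ are bounded and those of $\pi,\hat\pi$ are square integrable. By Assumption \ref{ass: coefficients} and \eqref{eq: pathwise},
\[
\int_0^T\Big(|a_t|+|\zeta_t|^2+\lambda_t\int|\Psi_t(y)|\nu_t(dy)\Big)dt<\infty\quad\text{a.s.}
\]
Since $\Psi_t(\hat X_{t-},\hat\pi_t,y)=\kappa_t(y)$, the definition of $\HH$ gives
\[
a_t+\lambda_t\int\rho_t(y)\Psi_t(y)\nu_t(dy)=\Theta_t(X_{t-},\pi_t).
\]
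A second integration by parts now yields
\begin{equation}\label{eq: DZ}
\begin{split}
d(D_tZ_t)={}&D_{t-}\Theta_t(X_{t-},\pi_t)dt+D_{t-}\zeta_tdB_t\\
&+D_{t-}\int\big(\rho_t(y)\Psi_t(y)+(\rho_t(y)-1)Z_{t-}\big)\tilde N(dt,dy).
\end{split}
\end{equation}
By \eqref{eq: arrow}, $DZ$ is a local supermartingale.

We check the hypotheses of Lemma \ref{lem: super}. By Theorem \ref{thm: state} and H\"older's inequality, $Z':=D\,(v+p\cdot(X-\hat X))$ belongs to $\SW^{r_1}$ for some $r_1>1$. Since $D$ is a martingale,
\[
|D_tZ_t-Z'_t|\le D_t\int_0^t|h_s|ds\le E\Big[D_T\int_0^T|h_s|ds\Bigm|\F_t\Big]=:\eta_t.
\]
Finally, the concavity of $g$ and the terminal conditions give
\[
D_TZ_T\ge D_T\Big(g(X_T)+\int_0^Th_tdt\Big),
\]
and the right-hand side is integrable. Thus $DZ$ is a supermartingale, and
\[
J(\pi)\le E[D_TZ_T]\le v_0.
\]
For $\pi=\hat\pi$, the drift in \eqref{eq: DZ} vanishes and $D_TZ_T$ is integrable with mean $J(\hat\pi)$. Lemma \ref{lem: super} then applies to $-DZ$ as well, so $J(\hat\pi)=v_0$. Hence $J(\pi)\le J(\hat\pi)$.

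If $\rho\equiv1$, we use $v_t:=-\int_0^t\hat h_sds$. This process has the dynamics \eqref{eq: v} with $\kappa=z=0$, so \eqref{eq: DZ} shows that
\[
Z_t=p_t\cdot(X_t-\hat X_t)+\int_0^t(h_s-\hat h_s)ds
\]
is a local supermartingale. Moreover, $Z_T\ge g(X_T)-g(\hat X_T)+\int_0^T(h_t-\hat h_t)dt$. Apply Lemma \ref{lem: super} with $Z':=p\cdot(X-\hat X)$ and $\eta_t:=E[\int_0^T|h_s-\hat h_s|ds\mid\F_t]$. We obtain $J(\pi)-J(\hat\pi)\le E[Z_T]\le Z_0=0$.
\end{proof}

Condition \eqref{eq: Q} enters only through Lemma \ref{lem: super}. If $\rho\equiv1$ and the stochastic integrals in \eqref{eq: DZ} are assumed to be martingales, no tail condition is needed. In the setting of Remark \ref{rem: ED}, this is the argument of \cite{ED}.

\section{The tail condition is necessary}
\label{sec: necessary}

In this section, $\lambda_t=\ell_{t-}$ is given by \eqref{eq: intensity} with $\beta>0$ and $\mu(\lambda_0)\ge0$. The last inequality says that $\ell$ does not fall below $\lambda_0$. The marks have a fixed law $\nu_t=\nu$ on $[0,\infty)$ with finite mean, and $Y$ has law $\nu$. If $L_\mu$ is a Lipschitz constant of $\mu$, then $\ell_t-\lambda_0\ge\beta e^{-L_\mu T}U_t$. So there is a constant $a>0$ with
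\begin{equation}\label{eq: lower}
\lambda_t\ge a(1+U_{t-}),\qquad t\le T.
\end{equation}

Consider the problem with $\mathcal O=\R$, $\mathcal V=[0,1]$, $\rho\equiv1$, $g\equiv0$ and
\begin{equation}\label{eq: LQ}
dX_t=\pi_tdt+X_{t-}dU_t,\qquad J(\pi)=-\frac12E\Big[\int_0^T\pi_t^2dt\Big].
\end{equation}
Assumptions \ref{ass: driver} and \ref{ass: coefficients} hold, every predictable $\mathcal V$-valued control is admissible, and the only optimal control is $\pi=0$. The Hamiltonian is
\[
\HH_t(x,\pi)=-\frac{\pi^2}2+\pi p_{t-}+(x-\hat X_{t-})\,\lambda_t\int\big((1+y)(p_{t-}+w_t(y))-p_{t-}\big)\nu(dy),
\]
which is jointly concave in $(x,\pi)$. We call $(\hat\pi,p,q,w)$ a \emph{false extremal} if $(p,q,w)$ solves \eqref{eq: p} with $p_T=0$, conditions 1 and 2 of Theorem \ref{thm: main} hold, and $\hat\pi$ is not optimal.

\begin{theorem}[Sharpness]\label{thm: sharp}
In the setting of this section, the following hold for every $T>0$.
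\begin{itemize}
\item[(a)] If $\sum_n1/(nR(n))<\infty$, then problem \eqref{eq: LQ} has a false extremal with $0\le p\le1$, $q=0$ and $|w|\le1$.
\item[(b)] If some moment of $Y$ is infinite, it has a false extremal with $p\in\SW^\infty$.
\item[(c)] If $P(Y>0)>0$, it has a false extremal with $E[\sup_t|p_t|]<\infty$.
\end{itemize}
\end{theorem}

By (a), (b) and Theorem \ref{thm: main}, the maximum principle in the form of that theorem holds for these drivers \emph{if and only if} \eqref{eq: Q} holds. By (c), the exponent $r=1$ cannot be allowed, even for bounded marks and controls.

The proof constructs a non-negative local martingale which starts above zero and ends at zero. It is the fortune of a gambler who stakes everything, again and again, on the arrival of large marks. These marks raise the intensity, and the resulting jumps make $\Pi$ grow. When the series converges, $\Pi$ can keep ahead of the gambler through infinitely many rounds in finite time.

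Let $\{\G_t\}$ be the augmented filtration generated by the marked point process. The compensator of $N$ is the same for $\{\G_t\}$ as for $\{\F_t\}$. We write $\mathrm{Poi}(x)$ for a Poisson variable with mean $x$, and record a standard comparison.

\begin{lemma}[Poisson comparison]\label{lem: poisson}
Let $A\in\G_s$ and let $\Gamma\subset\R$ be a Borel set. If $\lambda_t\nu(\Gamma)\ge x/\delta$ on $A$ for all $t\in(s,s+\delta]$, then for every integer $n$,
\[
P\big(N((s,s+\delta]\times\Gamma)\ge n\mid\G_s\big)\ge P(\mathrm{Poi}(x)\ge n)\quad\text{on }A.
\]
\end{lemma}

\begin{proof}
The function $f(t,i):=P(i+\mathrm{Poi}(x(s+\delta-t)/\delta)\ge n)$ is non-decreasing in $i$ and satisfies $\partial_tf(t,i)+(x/\delta)(f(t,i+1)-f(t,i))=0$. Hence $\one_Af(t,N((s,t]\times\Gamma))$ is a bounded submartingale on $[s,s+\delta]$.
\end{proof}

The next lemma turns a sequence of bets into a false extremal. Suppose we are given deterministic times $0=s_0<s_1<\cdots<T$ and events $\Omega=A_0\supset A_1\supset\cdots$ with $A_j\in\G_{s_j}$ and $P(\bigcap_jA_j)=0$. Suppose also that, for each $j\ge1$,
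\[
P_j:=P(A_j\mid\G_{s_{j-1}})
\]
is bounded below on $A_{j-1}$ by a positive constant. Define $M_0:=P_1$ and
\begin{equation}\label{eq: M}
M_t:=M_{s_{j-1}}\frac{P(A_j\mid\G_t)}{P_j},\qquad s_{j-1}\le t\le s_j,
\end{equation}
using c\`adl\`ag versions and $0/0:=0$. Put $M_t:=0$ for $t\ge\lim_js_j$.

\begin{lemma}[Construction of false extremals]\label{lem: false}
Problem \eqref{eq: LQ} has a false extremal with $p=M/\Pi$ and $q=0$. If $M\le\Pi$, one can take $|w|\le1$.
\end{lemma}

\begin{proof}
The process $M$ stopped at $s_j$ is a bounded martingale, and outside $A_j$ the process $M$ vanishes on $[s_j,T]$. Let $\tau_j:=s_j$ on $A_j$ and $\tau_j:=T$ otherwise. These stopping times increase, almost surely they equal $T$ for large $j$, and $M_{t\wedge\tau_j}=M_{t\wedge s_j}$. So $M$ is a non-negative local martingale with $M_0>0$ and $M_T=0$.

In the filtration of a non-explosive marked point process, every local martingale is its initial value plus an integral against the compensated measure \cite[Theorem III.4.37]{JS}. Thus $dM_t=\int\zeta_t(y)\tilde N(dt,dy)$ for a predictable $\zeta$. The jumps of $M$ are bounded on $[0,\tau_j]$. By the compensation formula, $\zeta$ obeys the same bound there, $P\times dt\times\nu$-a.e. So $\zeta$ is essentially bounded on almost every path.

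Let $p:=M/\Pi$, and define $w$ by
\[
(1+y)(p_{t-}+w_t(y))-p_{t-}=\frac{\zeta_t(y)}{\Pi_{t-}}.
\]
At a jump with mark $y$, the process $p$ jumps by $w_t(y)$. Between jumps,
\[
dp_t=-\frac{\lambda_t}{\Pi_{t-}}\int\zeta_t(y)\nu(dy)\,dt=-\nabla\hat\HH_t\,dt.
\]
Hence $(p,0,w)$ solves \eqref{eq: p}, with $p_T=0$, and \eqref{eq: pathwise} holds. The control $\hat\pi_t:=p_{t-}\wedge1$ maximizes the Hamiltonian, and $\HH_t^*$ is affine. Since $p_0>0$ and $p$ is right continuous, $J(\hat\pi)<0=J(0)$.

If $M\le\Pi$, the jumps of $p$ are bounded by $1$. By the compensation formula, $|w|\le1$ after a change on a null set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: sharp}]
(a) We have $\sum_j1/R(2^j)<\infty$. In particular $R$ is unbounded, so $Y$ is unbounded and $\bar\nu:=\nu([1,\infty))>0$. For $j\ge1$ put
\[
n_j:=2^{j_0+j},\qquad\delta_j:=\frac{128}{a\bar\nu R(n_j)},
\]
where $j_0\ge0$ is so large that $R(n_1)>1$ and $\sum_j2\delta_j<T/2$. Let $s_1:=T/2$, $s_{j+1}:=s_j+2\delta_j$ and
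\[
A_j:=A_{j-1}\cap\big\{U_{s_j}\ge n_jR(n_j),\ \log\Pi_{s_j}\ge18n_j\big\}.
\]
The intersection of these events is null because $\Pi_T<\infty$. The event $A_1$ occurs if sufficiently many marks in $[1,\infty)$ arrive by time $T/2$. So $P(A_1)>0$ by \eqref{eq: lower} and Lemma \ref{lem: poisson}. We claim that
\begin{equation}\label{eq: claim}
P_{j+1}\ge e^{-9n_j}\quad\text{on }A_j,\qquad j\ge1.
\end{equation}

On $A_j$, \eqref{eq: lower} gives $\lambda_t\ge128n_j/(\bar\nu\delta_j)$ for $t>s_j$. Choose $k\le n_{j+1}$ with $Q(k)=kR(n_{j+1})$, and let $l:=\lceil n_{j+1}/k\rceil$. Then $n_{j+1}\le kl\le4n_j$. By the definition of $Q$, we have $\nu([Q(k),\infty))\ge e^{-k}$. Apply Lemma \ref{lem: poisson} with $x=le^{-k}$. On $A_j$, the probability, given $\G_{s_j}$, that at least $l$ marks in $[Q(k),\infty)$ arrive during $(s_j,s_j+\delta_j]$ is at least
\[
e^{-le^{-k}}\frac{(le^{-k})^l}{l!}\ge e^{-l-kl}\ge e^{-8n_j}.
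\]
These marks raise $U$ by at least $lQ(k)\ge n_{j+1}R(n_{j+1})$.

Next, use Lemma \ref{lem: poisson} and Chebyshev's inequality on the interval $(s_j+\delta_j,s_{j+1}]$. On $A_j$, the probability, given $\G_{s_j+\delta_j}$, that at least $64n_j$ marks in $[1,\infty)$ arrive during this interval is at least
\[
P(\mathrm{Poi}(128n_j)\ge64n_j)\ge\tfrac12.
\]
These marks raise $\log\Pi$ by at least $64n_j\log2\ge18n_{j+1}$. On $A_j$, the two events together imply $A_{j+1}$. So $P_{j+1}\ge\frac12e^{-8n_j}$ there, which proves \eqref{eq: claim}.

On $[0,s_1]$ we have $M\le1\le\Pi$. For $t\in[s_j,s_{j+1}]$ and $j\ge1$, \eqref{eq: M} and \eqref{eq: claim} give
\[
M_t\le\frac{\one_{A_j}}{P_2\cdots P_{j+1}}\le\one_{A_j}e^{9(n_1+\cdots+n_j)}\le\one_{A_j}e^{18n_j}\le\Pi_t.
\]
Now apply Lemma \ref{lem: false}.

\smallskip
For (b) and (c) we take $s_j:=(1-2^{-j})T$. Given numbers $y_j>0$ with $\bar\nu_j:=\nu([y_j,\infty))>0$, let
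\[
A_j:=A_{j-1}\cap\big\{N\big((s_{j-1},s_j]\times[y_j,\infty)\big)\ge1\big\}.
\]
The intersection is null because $N_T<\infty$. With $c_0:=1-e^{-aT}$, Lemma \ref{lem: poisson} gives
\begin{equation}\label{eq: Pj}
P_j\ge1-\exp(-aT2^{-j}\bar\nu_j)\ge c_02^{-j}\bar\nu_j\quad\text{on }A_{j-1}.
\end{equation}
So Lemma \ref{lem: false} applies, and it remains to bound $p=M/\Pi$.

(b) As some moment of $Y$ is infinite, there is $\alpha>0$ such that $\nu([y,\infty))\ge y^{-\alpha}$ for arbitrarily large $y$. Choose such points $y_j\ge2^j/c_0$. Then $1/P_j\le y_j^{\alpha+1}$ on $A_{j-1}$.

Consider the ratio $P(A_j\mid\G_t)/P_j$ on $A_{j-1}$, for $t\in[s_{j-1},s_j]$. Once a mark $Y_i\ge y_j$ has arrived in $(s_{j-1},t]$, the ratio is at most $(1+Y_i)^{\alpha+1}$. Before that, by \eqref{eq: gronwall},
\[
P(A_j\mid\G_t)\le\bar\nu_jE\Big[\int_t^{s_j}\lambda_udu\Bigm|\G_t\Big]\le C2^{-j}\bar\nu_jS_t
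\]
with $C\ge1$ independent of $j$. By \eqref{eq: Pj}, the ratio is then at most $CS_t/c_0$. By induction, $M_{s_j}\le\Pi_{s_j}^{\alpha+1}$, and therefore $M_t\le(C/c_0)S_t\Pi_t^{\alpha+1}$ for all $t$. Thus $p\in\SW^\infty$.

(c) Take all $y_j$ equal to some $y_*>0$ with $\nu([y_*,\infty))>0$. On $A_{j-1}$, the ratio in \eqref{eq: M} is a non-negative martingale started at $1$. By \eqref{eq: Pj} it is bounded by $C2^j$, with $C\ge1$. Given $\G_{s_{j-1}}$, its supremum exceeds $x$ with probability at most $1/x$, and so has mean at most $1+\log(C2^j)$. Moreover, $E[M_{s_{j-1}}]\le1$, and $\Pi_t\ge(1+y_*)^{j-1}$ on $A_{j-1}$ for $t\ge s_{j-1}$. Hence
\[
E\big[\sup_{t\le T}p_t\big]\le\sum_{j\ge1}\frac{1+\log(C2^j)}{(1+y_*)^{j-1}}<\infty.\qedhere
\]
\end{proof}

\section{Application: Prevention of multiplicative losses}
\label{sec: application}

We illustrate Theorem \ref{thm: main} with a controlled intensity. Take the driver and the state $X_t=2^{N_t}$ of Example \ref{ex: yule}, and read $X$ as a loss which doubles at each event. An agent can reduce the event rate from $\lambda_t$ to $\pi_t\lambda_t$ at a cost:
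\[
\mathcal V=[0,1],\quad\mathcal O=(0,\infty),\quad\rho=\pi,\quad h(t,x,\pi)=-\lambda_tx(1-\pi)^2,\quad g(x)=-x.
\]
Without prevention, the expected loss is infinite when $T\ge\log2$.

Let $F(u,u'):=\min_{\pi\in[0,1]}\{(1-\pi)^2+\pi(2u'-u)\}$, and consider the system
\begin{equation}\label{eq: ODE}
-\dot f_i(t)=(i+1)F\big(f_i(t),f_{i+1}(t)\big),\qquad f_i(T)=1,\qquad i\ge0.
\end{equation}
The function $F$ is Lipschitz, non-decreasing in $u'$ and at most $1$, and $F(0,u')\ge0$ for $u'\ge0$. Set $f_l\equiv0$ and solve the equations with $i<l$ in decreasing order. By scalar comparison, the solutions increase with $l$ and satisfy $0\le f_i\le1+(i+1)T$. Their limit solves \eqref{eq: ODE} and obeys the same bounds.

Let $\hat\pi_t$ be the minimizer in $F(f_i(t),f_{i+1}(t))$ at $i=N_{t-}$, that is,
\[
\hat\pi_t=\Big(1+\tfrac12f_{N_{t-}}(t)-f_{N_{t-}+1}(t)\Big)^+\wedge1.
\]
Put $p_t:=-f_{N_t}(t)$ and $v_t:=X_tp_t$, both of which belong to $\SW^\infty$. Put $q=z=0$ and, with $i=N_{t-}$,
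\[
w_t:=f_i(t)-f_{i+1}(t),\qquad\kappa_t:=-X_{t-}\big(2f_{i+1}(t)-f_i(t)\big).
\]
Then $\Psi_t(x,\pi,1)=-x(2f_{i+1}(t)-f_i(t))$, so
\[
\HH_t(x,\pi)=-\lambda_tx\big\{(1-\pi)^2+\pi\big(2f_{i+1}(t)-f_i(t)\big)\big\}.
\]
This function is not jointly concave. However, it is maximized by $\hat\pi_t$ for every $x>0$, and $\HH_t^*$ is linear. By \eqref{eq: ODE}, the adjoint equations \eqref{eq: p} and \eqref{eq: v} hold.

By the computation \eqref{eq: DZ}, $-\hat D_t(v_t+\int_0^t\hat h_sds)$ is a non-negative local martingale. Its terminal value $\hat D_T(X_T+\int_0^T|\hat h_t|dt)$ is therefore integrable, so $\hat\pi$ is admissible. Theorem \ref{thm: main} shows that $\hat\pi$ is optimal on every horizon. The minimal expected cost is $-v_0=f_0(0)\le1+T$.

\end{document}
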